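# Constraint LTL Games with One Discrete Player: Realizability and Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint LTL (CLTL) specifies sequences of numerical valuations by comparing values at nearby positions. We consider comparisons by order and equality. Realizability is known to be decidable when both players choose reals and undecidable when both choose integers. Single-sided games recover decidability over the integers by taking all look-ahead variables away from one player. We prove that this player can keep them, provided that they range over the reals. Realizability is 2EXPTIME-complete when at most one player owns integer look-ahead variables, with no restriction on which look-ahead variables are compared. Winning strategies are computed by register machines.

We then study the precision needed to implement a specification over the reals. It is 2EXPTIME-complete to decide whether some Mealy machine, with finitely many input thresholds and output values, is an implementation. We also classify the least number of output values that a winning strategy needs in its first $T$ rounds, where the strategy may depend on $T$. This number is bounded, or is $T^{\Theta(1)}$, or lies between $2^{T^{\Omega(1)}}$ and $2^{O(T)}$, or is eventually infinite. The case that holds is computable.

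## 1 Introduction

Constraint LTL [6] replaces the propositions of LTL by comparisons such as "$x$ is smaller than the next value of $y$". In the realizability problem, the variables are divided between a system and an environment. The question is whether the system can satisfy a formula however the environment behaves.

Bhaskar and Praveen [2] showed that this problem is decidable over dense orders and undecidable over $(\mathbb Z,<,=)$. In their undecidability proof, one player increments a counter, and the other exposes a wrong increment by naming an integer that was skipped. They obtain decidability for single-sided games, where the environment has no variables that can be compared across positions. They ask for other decidable restrictions, and for a representation of winning strategies by machines.

Single-sided games cannot say that an output exceeds the previous input, or that it rises whenever the input does. Such requirements are typical of a digital controller, which reads a real-valued signal and produces integers. Its game fits none of the results above: both players have memory, their values are compared, and exactly one of them is discrete.

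We solve these games, whichever player is the discrete one. The difficulty is that the real-valued player decides how the integers of an interval are divided between two subintervals, and there are unboundedly many ways to do so. We let him postpone this decision. He announces only the order of his new value relative to the current ones. His opponent may then ask finitely many questions about its position relative to integers of her choice. We prove that the resulting finite game is an exact abstraction. Two variants of it measure the precision that a controller needs.

**Contributions.** For CLTL with order and equality, we prove the following.

1. Realizability with integer and real variables is 2EXPTIME-complete if at most one player owns integer look-ahead variables. The winner has a strategy computed by a register machine (Theorem 9). This contains the decidability theorems of [2] for CLTL over the reals and for single-sided CLTL games. The condition cannot be dropped, by the undecidability theorem of [2].
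2. Over the reals, the existence of a finite-state implementation with a finite quantizer is 2EXPTIME-complete. No bound on states or thresholds is given in advance (Theorem 11).
3. Over the reals, the number of output bits needed for a horizon of $T$ rounds is $O(1)$, or $\Theta(\log T)$, or between $T^{\Omega(1)}$ and $O(T)$, or eventually infinite. The case is computable in doubly exponential time (Theorem 14). In particular, no formula needs $\Theta(\log\log T)$ or $\Theta(\log^2T)$ bits.

**Related works.** Exibard, Filiot and Khalimov [8] solve games on register automata over $(\mathbb N,<)$ where one player has a finite alphabet. Demri and Quaas [7] study the related tree automata over $\mathbb Z$. Realizability modulo theories is decidable without comparisons across positions, for suitable theories [14]. On finite traces it is decidable for several fragments with such comparisons, including order constraints over the rationals [17]. Register-bounded synthesis [9] fixes the number of registers and restricts outputs to stored values. To our knowledge, unrestricted comparisons across positions between a discrete and a dense player have not been treated.

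We reuse three ideas. Chain conditions that capture discreteness appear in [6], and our threads resemble those of size-change termination [11]. Bounding chains by pumping a finite-memory strategy comes from [2, 8]. Spacing values exponentially in this bound comes from [8]. The new ingredients are the questions, the proof that they lose nothing (Lemma 7), and the charging rule that measures precision.

For timed automata, Cassez, Henzinger and Raskin [4] prove that control with an unknown sampling rate is undecidable. Abdulla, Krcal and Yi [1] decide whether some sampling rate preserves the untimed language. The result closest to our third one is by Colcombet, Daviaud and Zuleger [5]. They show that the longest run of a terminating size-change system over $[0,N]$ has length $\Theta(N^\alpha)$ for a computable rational $\alpha$. That setting has a single player. Like them, we use Simon's factorization theorem [15], but we do not compute exponents.

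## 2 Preliminaries

We follow [2], adding sorts. A finite set $V$ of variables is divided into $SV$ and $EV$, owned by `system` and `environment`. It is also divided into *look-ahead* and *future-blind* variables. Each look-ahead variable has sort $\mathbb Z$ or $\mathbb R$. Future-blind variables have sort $\mathbb Z$.

The atoms are $X^ix<X^jy$ and $X^ix=X^jy$ for look-ahead variables of any sorts and owners, and $x<y$ and $x=y$ for future-blind variables. The term $X^ix$ denotes the value of $x$ after $i$ positions. Exponents are written in unary, and $\ell$ is the largest one. Formulas are built from atoms with $\neg,\vee,X,U$.

In each round, `environment` and then `system` give their variables values of the right sorts. `System` wins if the resulting sequence satisfies the given formula $\varphi$. The *realizability problem* asks whether `system` has a winning strategy. A game has *one discrete player* if at most one player owns look-ahead variables of sort $\mathbb Z$.

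The *type* of a mapping into $\mathbb R$ is the total preorder that it induces on its domain. The *window* at position $i$ consists of the positions $\max(0,i-\ell),\dots,i$. Its *frame* records the type of all look-ahead values in the window, and the type of the future-blind values at each of its positions. A *symbolic model* is a sequence of frames in which consecutive frames agree on their shared positions.

Frame $i+\ell$ determines the atoms at position $i$. So $\varphi$ and $\neg\varphi$ are recognized by Büchi automata of exponential size that read symbolic models [16]. These can be turned into deterministic parity automata with doubly exponentially many states and exponentially many priorities [12].

**Definition 1 (Register games).** A register game $\mathcal G$ is played by Digital (she) and Analog (he). It has finite sets $Q$ of states, $R$ of registers and $A$ of labels, an initial state $q_0$, and two terminal states *win* and *lose*. Every other state $q$ has an owner, a sort, a register $r_q$ and a priority. All of Analog's states have sort $\mathbb R$.

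The registers initially hold $0$. In a *move* from state $q$ and valuation $\nu$, the owner chooses $a\in A$ and writes a value of the sort of $q$ into $r_q$. If $\nu'$ is the new valuation, the next state is $\delta(q,a,\mathrm{type}(\nu'))$, for a given function $\delta$. Digital wins if the play ends in *win*, or is infinite and satisfies the parity condition.

We write $n=|Q|+|A|$, $k=|R|$, and $c$ for the number of priorities.

A *register machine* is a finite-state program with finitely many real variables, initially $0$. It can read, output, copy and compare them, add integer constants, round up or down, and take the average of two values.

**Lemma 2 (CLTL games to register games).** Consider a CLTL game with one discrete player, whose winning condition is a deterministic parity automaton of the size above. An equivalent register game can be built in doubly exponential time, with $n$ doubly exponential, $c$ exponential and $k$ polynomial. If there are no future-blind variables, each round consists of $|V|$ moves.

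*Proof.* Let Analog be a player with no integer look-ahead variables. Use $\ell+1$ registers for each look-ahead variable, overwritten cyclically. In a round the variables are written one at a time, those of `environment` first. The state records the position in this cycle and runs the automaton, complemented if Digital is `environment`.

A valuation $e$ of the future-blind variables of `environment` matters only through the set $F(e)$ of types that `system` can produce by extending it. This set is unchanged if we translate $e$, or shrink a gap larger than $|V|+1$ between consecutive values to $|V|+1$. So `environment` chooses, as a label, such a valuation $e$ with values in $[0,|V|^2]$. `System` chooses an element of $F(e)$ as a label. The state stores the last $\ell+1$ of these types. These moves write to a dummy real register, and an illegal label loses at once. Translating between labels and actual values needs only comparisons and addition of constants. ∎

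## 3 Symbolic Games with Probes

Fix a register game $\mathcal G$. We introduce a set of *marks*
$$M=\{r^-,r^+\mid r\in R\}\cup\{s^-,s^+\}.$$
Marks stand for integers that Digital remembers. The rules treat all marks alike, and their names matter only in Lemma 7.

**Definition 3 (Probing games).** For $j\in\{0,1,2\}$, the game $H_j(\mathcal G)$ has positions $(q,\tau)$, where $\tau$ is a total preorder on $R\cup M$. It starts at $q_0$ with all elements equivalent, and ends if $q$ is terminal. Otherwise Digital selects one of three kinds of *steps*.

- **Move.** The owner of $q$ chooses a label $a$ and a total preorder $\tau'$ that agrees with $\tau$ outside $r_q$. If $q$ has sort $\mathbb Z$, then $r_q$ must be equivalent to a mark in $\tau'$. The next position is $(\delta(q,a,\tau'{\restriction}R),\tau')$.
- **Probe.** Digital overwrites a mark $m$ by declaring a total preorder $\theta$ on $M$ that agrees with $\tau$ on $M\setminus\{m\}$. Analog answers with a total preorder $\tau'$ that extends $\theta$ and agrees with $\tau$ outside $m$. The next position is $(q,\tau')$.
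- **Jump.** Digital overwrites a mark by placing it strictly above, or strictly below, all other registers and marks.

An *interval* at $(q,\tau)$ is a pair $(x,y)$ of marks with $x<_\tau y$. A step has a *link* from an interval $(x,y)$ before it to an interval $(x',y')$ after it if it overwrites neither $x$ nor $y$, and $x\le x'<y'\le y$ holds afterwards.

In a probe, each pair of marks with $x<_\theta m<_\theta y$ gives the two links
$$(x,y)\to(x,m)\qquad\text{and}\qquad(x,y)\to(m,y).$$
For each such pair, Digital must *charge* exactly $j$ of these two links, before Analog answers. No other link is charged.

A *thread* is a sequence of links through consecutive steps, each beginning where the previous one ends. It may start at any step. Its *cost* is its number of charged links.

Digital wins a finite play if it ends in *win*. She wins an infinite play if it has infinitely many moves, satisfies the parity condition of $\mathcal G$, and has no thread of infinite cost.

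Sections 4 and 5 need only $H_2$, where every subdivision of an interval is charged. The other two games are used in Section 6.

**Proposition 4.** One of the players has a finite-memory winning strategy in $H_j(\mathcal G)$. The winner and such a strategy can be computed in time $n^{\mathrm{poly}(k,c)}$.

*Proof.* The arena has size $n^{\mathrm{poly}(k)}$. A Büchi automaton with $O(k^2)$ states accepts the plays that have finitely many moves or a thread of infinite cost, by guessing the thread. Determinize it [12] and take the product with the arena. Digital's objective becomes a conjunction of two parity conditions, hence a Streett condition with $\mathrm{poly}(k,c)$ pairs. Index appearance records give a parity game with $n^{\mathrm{poly}(k,c)}$ vertices and $\mathrm{poly}(k,c)$ priorities. This game is positionally determined and can be solved in the stated time [10]. ∎

A finite-memory winning strategy gives a finite *winning graph* $\Gamma$. Its nodes are the reachable pairs of a position and a memory state. Its edges are the complete steps consistent with the strategy. Every maximal path from the root is won by the owner of the strategy. We write $g$ for the number of nodes, and put $B=g|M|^2$.

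**Lemma 5 (Pumping threads).** In a winning graph of Digital, any $g$ consecutive steps include a move, and every thread has cost at most $B$.

*Proof.* A path of $g$ steps without a move contains a cycle without a move. A thread of cost greater than $B$ has two charged links that start at the same node and the same interval. In either case, repeating the cycle forever gives a play that Digital loses. ∎

## 4 Decidability of CLTL Games with One Discrete Player

We turn the symbolic strategies of both players into concrete ones. A path of $\Gamma$ from the root *follows* a play of $\mathcal G$ if its moves have the same labels, register types and states as the moves of the play.

For Digital we use the weights
$$w_2(t,p)=2^p,\qquad w_1(t,p)=(L+1-t)(L+1)^p,\qquad w_0(t,p)=2^{L-t}.$$
Here $0\le t\le L$, with $L=\infty$ for $j=2$ and $L$ any positive integer otherwise. The weights are positive integers, non-increasing in $t$ and non-decreasing in $p$. If $t<L$, $p_1,p_2\le p$, and at least $j$ of $p_1,p_2$ are smaller than $p$, then
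$$w_j(t+1,p_1)+w_j(t+1,p_2)\le w_j(t,p).\tag{1}$$
For $j=1$ this holds because $(L-t)(L+1)^{p-1}\le(L+1)^p$. The other two cases are immediate. Put $W=w_j(0,B)$.

**Lemma 6 (Concrete strategies for Digital).** Let $\Gamma$ be a winning graph of Digital in $H_j(\mathcal G)$. She can play $\mathcal G$ while building a path of $\Gamma$ that follows the play, until the path ends or has $L$ steps. If $L\ge2g$ and the first two moves have sort $\mathbb Z$, their values lie in $[-2gW,2gW]$.

*Proof.* For a node $v$ and an interval $I$ at $v$, let $p(v,I)\le B$ be the largest cost of a thread that starts from $I$ at $v$. Digital keeps a mapping $\mu\colon M\to\mathbb Z$, initially zero. After $t$ steps, at a node $v$ with preorder $\tau$, she maintains two invariants:

- (I1) $\tau$ is the type of the union of $\nu$ and $\mu$.
- (I2) $\mu(y)-\mu(x)\ge w_j(t,p(v,(x,y)))$ for every interval $(x,y)$.

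An interval whose endpoints are not overwritten is linked to itself, so it keeps (I2). Consider the step prescribed at $v$.

*Move.* If the move is Analog's, she waits for it and takes the edge with his label and the true new type. If it is hers, she plays the prescribed label and a value of the prescribed type. For sort $\mathbb Z$ she copies a mark. For sort $\mathbb R$ she copies a value, averages two values, or adds $\pm1$ to an extreme one.

*Jump.* For an upward jump she rounds up the largest current value and adds $W$. A downward jump is symmetric. Both invariants hold.

*Probe of $m$.* The declaration $\theta$ and the charges are determined by $v$. For an interval $I$ of $\theta$, let $p'(I)$ be the maximum of $p(v',I)$ over the successors $v'$ of $v$.

If $\theta$ makes $m$ equivalent to another mark $z$, she sets $\mu(m)=\mu(z)$. Each new interval with endpoint $m$ has a link from the corresponding old interval with endpoint $z$. So (I2) is kept.

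Otherwise consider
$$\alpha=\max_{x<_\theta m}\bigl(\mu(x)+w_j(t+1,p'(x,m))\bigr),\qquad
\beta=\min_{y>_\theta m}\bigl(\mu(y)-w_j(t+1,p'(m,y))\bigr).$$
At least one of these is defined. For $x<_\theta m<_\theta y$, both $p'(x,m)$ and $p'(m,y)$ are at most $p(v,(x,y))$, and the inequality is strict for the $j$ charged links. So (1) and (I2) give $\alpha\le\beta$ whenever both are defined. She sets $\mu(m)=\alpha$ if it is defined, and $\mu(m)=\beta$ otherwise. Then $\mu$ has type $\theta$, and (I2) holds at every successor.

In both cases she takes the edge on which Analog answers with the true type. This restores (I1).

For the last claim, the first two moves occur within $2g$ steps by Lemma 5. Until then all values are integers, and each step increases the largest absolute value by at most $W$. ∎

**Lemma 7 (Concrete strategies for Analog).** Let $\Gamma$ be a winning graph of Analog in $H_j(\mathcal G)$. He can play $\mathcal G$ while building a path of $\Gamma$ that follows the whole play. He can also assign positive integer lengths to the intervals on this path so that the following hold.

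1. Lengths never increase along a thread, and they decrease at charged links. If $j=1$, they are at least halved at charged links.
2. For an integer $N$, as long as all values played lie in $[-N,N]$, all lengths are at most $2N+2$.

*Proof idea.* The symbolic strategy need not have any real number in mind when it moves. Its later answers could therefore contradict whichever value Analog picks. To prevent this, he questions his own strategy about consecutive integers before he picks. He stops once the new value is confined to a unit interval, and he keeps the endpoints as marks. All later answers about this value are then forced.

*Proof.* Analog runs $\Gamma$ privately, making Digital's choices in it himself. He keeps a mapping $\mu\colon M\to\mathbb Z$, initially zero, whose type is always $\tau{\restriction}M$. The length of $(x,y)$ is $\mu(y)-\mu(x)$.

To *probe $m$ at an integer $z$*, he sets $\mu(m)=z$ and declares the type of $\mu$. When $j=1$, he charges in each pair the link to the shorter part, breaking ties arbitrarily. Links lead to subintervals, so claim 1 holds.

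Say that marks $m,m'$ *bracket* a register $r$ if $\mu(m)=\lfloor\nu(r)\rfloor$, $\mu(m')=\lceil\nu(r)\rceil$, and $\tau$ orders $m,r,m'$ according to their values. Every integer is at most $\lfloor\nu(r)\rfloor$ or at least $\lceil\nu(r)\rceil$. So transitivity gives:

> (∗) If $r$ is bracketed, then $\tau$ compares $r$ correctly with every mark.

Between moves of $\mathcal G$, he maintains that $\tau$ is the type of the union of $\nu$ and $\mu$, and that $r^-,r^+$ bracket $r$ for every register $r$. This holds initially. Let $r$ be the register written by the next move.

*Digital writes $d$.* Analog probes $s^-$ at $\lfloor d\rfloor$ and $s^+$ at $\lceil d\rceil$. By (∗), the answers are correct for the old valuation of the registers. He then makes the symbolic move with Digital's label and the true new type. This is legal also for sort $\mathbb Z$, since then $d=\mu(s^-)$. Now $s^-,s^+$ bracket $r$. Unless the play has ended, he probes $r^-$ at $\lfloor d\rfloor$ and $r^+$ at $\lceil d\rceil$. By (∗), the invariant is restored.

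*Analog must write.* He selects a move step, and $\Gamma$ supplies a label and a new preorder. If the new state is terminal, he plays this label and any value of that type. Otherwise he postpones the choice of a value for $r$.

He lets $r^-$ jump down, giving it the least value of the other marks minus one. He then lets $s^+$ jump up, giving it the greatest value of the other marks plus one. Now $r^-<_\tau r<_\tau s^+$. He repeatedly probes $r^+$ at $\mu(r^-)+1$ and acts on the answer:

- If $r^+<_\tau r$, he probes $r^-$ at $\mu(r^+)$ and continues.
- If $r^+$ is equivalent to $r$, he probes $r^-$ at $\mu(r^+)$ and stops.
- If $r<_\tau r^+$, he stops.

The first answer implies $\mu(r^+)<\mu(s^+)$, and it increases $\mu(r^-)$ by one. So the loop ends.

The other registers have remained bracketed, and their mutual order has not changed. By (∗), $\tau$ is correct on all elements other than $r$. By density, some real $d$ makes $\tau$ the true type when written into $r$. Either $\mu(r^-)=d=\mu(r^+)$, or $\mu(r^-)<d<\mu(r^+)=\mu(r^-)+1$. So $r^-,r^+$ bracket $r$.

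Analog plays $d$ with the label supplied. Probes and jumps do not change $\tau{\restriction}R$, so the concrete and symbolic states agree.

For claim 2, induction on the moves shows that between moves $\mu(s^+)\in[-N,N+1]$, while all other marks lie in $[-N,N]$. During the jumps and the loop, all marks therefore lie in $[-N-1,N+1]$. ∎

**Theorem 8.** The winner of $H_2(\mathcal G)$ has a winning strategy in $\mathcal G$ that is computed by a register machine. The winner and the machine can be found in time $n^{\mathrm{poly}(k,c)}$.

*Proof.* Apply Proposition 4. If Digital wins $H_2(\mathcal G)$, Lemma 6 gives a strategy all of whose plays are followed by paths that she wins. So she wins $\mathcal G$.

If Analog wins, use Lemma 7. His graph does not contain *win*. An infinite play is followed by a path with infinitely many moves, and by claim 1 this path has no thread of infinite cost. Since he wins the path, it violates the parity condition. So he wins $\mathcal G$.

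Both strategies use $\Gamma$ as finite control, store only $\nu$ and $\mu$, and use only the permitted operations. Their constants are at most $2^B$ in absolute value, so they have $O(B)$ bits. ∎

Digital's machine performs a bounded number of operations per move. Analog's machine also runs the terminating loop of Lemma 7.

**Theorem 9.** Realizability for CLTL games with one discrete player is 2EXPTIME-complete. These games are determined, and a register machine implementing a winning strategy of the winner can be computed in doubly exponential time.

*Proof.* Everything except hardness follows from Lemma 2 and Theorem 8.

We reduce from LTL realizability, which is 2EXPTIME-hard [13]. Given an LTL formula $\psi$, let $z$ be a look-ahead variable of `system`. Replace each proposition $a$ by $z<x_a$, where $x_a$ is a look-ahead variable with the same owner as $a$. Call the result $\psi'$, and take $G(z=Xz)\wedge X\psi'$. The first round fixes $z$, and afterwards each player freely controls the truth of their own propositions. This works for every assignment of sorts. ∎

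**Remark (Constants and natural numbers).** The upper bound remains valid if look-ahead terms may be compared with integer constants written in binary. Suppose these lie in $[-K,K]$. Digital first writes an increasing sequence of integers into $2K+1$ new registers, which stand for $-K,\dots,K$. She loses if she later makes an integer move strictly between two consecutive ones. An increasing bijection of $\mathbb R$ maps the integers still allowed onto $\mathbb Z$, and the chosen ones onto $-K,\dots,K$. So the winner is unchanged. Now $k$ is exponential, and $n^{\mathrm{poly}(k,c)}$ is still doubly exponential. Using the constant $0$, the discrete player's look-ahead variables can also be confined to $\mathbb N$.

## 5 Decidability of Finite-State Realizability over $(\mathbb R,<,=)$

For $N\ge1$, let $\mathcal G[N]$ be $\mathcal G$ with all values restricted to the open interval $(-N,N)$. This interval is order-isomorphic to $\mathbb R$. So the restriction amounts to allowing only $2N-1$ values in integer moves.

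Let $\mathcal G^{b}$ be the following register game. Digital first writes integers $\mathit{lo}<0<\mathit{hi}$ into two new registers, and loses if these inequalities fail. A third new register holds $0$. Then $\mathcal G$ is played, and a player who writes a value outside $(\mathit{lo},\mathit{hi})$ loses at once.

**Proposition 10 (Rescaling).** A strategy of Digital in $\mathcal G^b$ that chooses $\mathit{lo},\mathit{hi}\in[-N,N]$ can be used in $\mathcal G[N]$, with the same sequences of states, for as long as it stays in range. Digital wins $\mathcal G^b$ iff she wins $\mathcal G[N]$ for some $N$.

*Proof.* Transport the strategy along an increasing bijection from $(\mathit{lo},\mathit{hi})$ to $(-N,N)$ that fixes $[\mathit{lo}+1,\mathit{hi}-1]$ pointwise. This preserves types, integer moves and the initial valuation. Conversely, if she wins $\mathcal G[N]$, she wins $\mathcal G^b$ by choosing $-N$ and $N$. ∎

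From now on, all variables of a CLTL formula are real look-ahead variables. The *cells* of a finite non-empty set $S\subseteq\mathbb R$ are its points and the maximal open intervals of its complement. A *quantized machine* consists of such a set $S$ and a finite Mealy machine. In each round it reads the cell of each variable in $EV$, and outputs an element of $S$ for each variable in $SV$. It cannot store an input value, or compare two inputs in the same open cell.

**Theorem 11.** Deciding whether a CLTL formula over $(\mathbb R,<,=)$ is realized by some quantized machine is 2EXPTIME-complete.

*Proof.* Give `system` new variables $\underline x,\overline x$ for each $x\in EV$. Call two symbolic models *similar* if they order the values of `system` in the same way in every window, and order $x,\underline x,\overline x$ in the same way at every position, for every $x\in EV$. Let $\Omega$ be the set of symbolic models all of whose similar models satisfy $\varphi$.

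A Büchi automaton of exponential size can guess a similar model that violates $\varphi$. So $\Omega$ has a deterministic parity automaton of the size required by Lemma 2. Let $\mathcal G$ be the resulting register game, with all variables of `system` given sort $\mathbb Z$. By Proposition 10 and order isomorphism, Digital wins $\mathcal G^b$ iff `system` can enforce $\Omega$ using a finite set of output values. By Theorem 8, it suffices to show that this holds iff a quantized machine realizes $\varphi$.

($\Rightarrow$) Let $S$ be the set of output values. Restrict `environment` to one representative of each cell of $S$. This gives an $\omega$-regular game over finite alphabets, which `system` wins with a Mealy machine [3]. Run this machine on the cells of arbitrary real inputs. Replacing inputs by their representatives does not change their order relative to $S$. So the actual symbolic model is similar to one in $\Omega$, and it satisfies $\varphi$.

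($\Leftarrow$) Let `system` follow the machine. Let $\underline x$ be the greatest element of $S$ that is at most $x$, and $\overline x$ the least that is at least $x$. If one of them does not exist, use the other. Let $\sigma$ be a resulting play, and let $\rho$ be similar to its symbolic model.

In each window, $\rho$ and $\sigma$ order an input $x$ and an output $s$ in the same way. Indeed, $s<x$ gives $s\le\underline x<x$, and similarity preserves these two comparisons. The cases $s=x$ and $s>x$ are analogous. They also agree on inputs $x<x'$ from different cells, since then $x\le\overline x\le x'$ with one inequality strict. They agree on inputs in the same one-point cell too, since these equal an output. Thus they can differ only on inputs in a common open cell.

Choose the inputs again, one at a time, each in its original cell and in the order prescribed by $\rho$. This is possible because open cells are dense and consecutive frames agree. The machine produces the same outputs, so $\rho$ is the symbolic model of one of its plays. Hence $\rho$ satisfies $\varphi$, and `system` enforces $\Omega$.

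Hardness follows from the reduction in Theorem 9. A realizable LTL formula gives a quantized machine with $S=\{0,1\}$ and $z=0$. ∎

## 6 Growth of Precision over $(\mathbb R,<,=)$

We now ask how the number of values needed grows with the length of the play. For a register game $\mathcal G$, let $N_{\mathcal G}(T)$ be the least $N$ such that Digital can avoid *lose* during the first $T$ moves of $\mathcal G[N]$. It is $\infty$ if there is no such $N$. Priorities play no role here, so we make every infinite play satisfy the parity condition.

We distinguish four mutually exclusive behaviours of a function $f$.

- **(A)** $f$ is bounded.
- **(B)** For some $\varepsilon>0$ and all large $T$, $\;T^{\varepsilon}\le f(T)\le T^{1/\varepsilon}$.
- **(C)** For some $\varepsilon>0$ and all large $T$, $\;2^{T^{\varepsilon}}\le f(T)\le2^{T/\varepsilon}$.
- **(D)** $f(T)=\infty$ for all large $T$.

We use the following consequence of Simon's factorization forest theorem [15]. For every finite semigroup there is an $h\ge1$ such that every word of length $T>2^h$ over it contains at least $T^{1/h}$ consecutive non-empty factors that evaluate to the same idempotent. Indeed, the word has a factorization tree of height at most $h$ in which the children of any node of degree above two evaluate to one idempotent. Some node has degree at least $T^{1/h}$.

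**Lemma 12 (Long paths have costly threads).** Suppose the parity condition is trivial, and let $\Gamma$ be a winning graph of Analog in $H_1$. There is an $h\ge1$ such that every path of $\Gamma$ with at least $T>2^h$ moves has a thread of cost at least $T^{1/h}$.

*Proof.* The *profile* of a path records its first node, its last node, the pairs of intervals joined by a thread through the whole path, and the pairs joined by such a thread of positive cost. Profiles form a finite semigroup under concatenation, after adding a zero for mismatched endpoints.

Cut a prefix of the given path into $T$ blocks, each containing one move. Simon's theorem gives at least $T^{1/h}$ consecutive subpaths with the same idempotent profile $e$, each containing a move. Any one of them, say $\pi$, is a cycle.

Analog wins the play that reaches $\pi$ and repeats it forever. This play has infinitely many moves, so it has a thread of infinite cost. The thread visits some interval $I$ at two boundaries between copies of $\pi$, with a charged link in between. Since $e$ is idempotent, every path with profile $e$ has a thread of positive cost from $I$ to $I$. Concatenate these threads along the consecutive subpaths. ∎

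**Theorem 13.** For every register game $\mathcal G$, the function $N_{\mathcal G}$ has one of the behaviours (A)–(D). The behaviour can be computed in time $n^{\mathrm{poly}(k)}$.

*Proof idea.* If Digital can afford to charge both parts of every subdivision, a fixed range suffices. If she can afford to charge one, she gives that part about a $1/T$ fraction of the interval and stays within a polynomial range. Otherwise Analog forces repeated halving.

*Proof.* We prove one bound for each possible winner of each game $H_j=H_j(\mathcal G^b)$.

*Digital wins $H_2$.* She wins some $\mathcal G[N]$ by Theorem 8 and Proposition 10. So $N_{\mathcal G}$ is bounded.

*Digital wins $H_1$ or $H_0$.* Apply Lemma 6 with $L=g(T+2)$. By Lemma 5, she avoids *lose* for $T+2$ moves of $\mathcal G^b$. Her first two values lie in $[-2gW,2gW]$, so $N_{\mathcal G}(T)\le2gW$ by Proposition 10. For $H_1$ we have $W=(L+1)^{B+1}$, which is polynomial in $T$. For $H_0$ we have $W=2^L=2^{O(T)}$.

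*Analog wins $H_2$.* Then Digital wins no $\mathcal G[N]$. Identify configurations of $\mathcal G[N]$ that differ by an increasing bijection of $(-N,N)$ fixing the integers. Such bijections preserve moves. A class is determined by the state, the type, and the cell of each register relative to the integers. So the quotient is a safety game with at most $|Q|(4Nk)^k$ positions. Analog wins it, and hence forces *lose* within that many moves. This gives
$$T\le|Q|\,\bigl(4k\,N_{\mathcal G}(T)\bigr)^k .$$

For the last two cases, suppose that $N=N_{\mathcal G}(T)$ is finite. Let Digital choose $-N$ and $N$ in $\mathcal G^b$, and then use her strategy for $T$ moves. Let Analog play as in Lemma 7. His graph does not contain *win*, so he stays in range. We obtain a path of his graph with $T+2$ moves, on which all lengths are at most $2N+2$.

*Analog wins $H_1$.* For large $T$, Lemma 12 gives a thread of cost at least $T^{1/h}$ on this path. Each charge at least halves a positive integer length. Hence $2^{T^{1/h}}\le2N+2$.

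*Analog wins $H_0$.* No link is charged, so he would lose a play that repeats a cycle containing a move. Thus paths of his graph have at most $g$ moves, and $N_{\mathcal G}(T)=\infty$ for $T\ge g$.

Now solve the three games by Proposition 4. If Digital wins $H_2$, we have (A). Otherwise, if she wins $H_1$, we have (B). Otherwise, if she wins $H_0$, we have (C). In the remaining case we have (D). ∎

Let $\varphi$ be a CLTL formula over $(\mathbb R,<,=)$, and let $T\ge1$. Define $N_\varphi(T)$ as the least size of a finite set $S\subseteq\mathbb R$ such that `system` has a winning strategy whose outputs in the first $T$ rounds always lie in $S$. It is $\infty$ if there is no such set. The set and the strategy may depend on $T$, and the strategy sees the exact inputs.

**Theorem 14.** For every CLTL formula $\varphi$ over $(\mathbb R,<,=)$, the function $N_\varphi$ has one of the behaviours (A)–(D). The behaviour can be computed in doubly exponential time.

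*Proof.* Take the register game of Lemma 2 with `system` as Digital and all sorts real. Valuations of the same type differ by an increasing bijection of $\mathbb R$. So the winner from a configuration depends only on its state and type. We compute the winning pairs by solving the finite parity game on such pairs, as in [2].

Let $\mathcal G$ be obtained by redirecting every transition into a losing pair to *lose*, and giving Digital's states sort $\mathbb Z$. For $N,T\ge1$ we claim that
$$N_\varphi(T)\le2N-1\quad\Longleftrightarrow\quad N_{\mathcal G}(|V|T)\le N .$$

For the forward direction, enlarge $S$ to $2N-1$ elements. Map $\mathbb R$ increasingly onto $(-N,N)$ so that $S$ goes to the integers of that interval. The transported strategy still enforces $\varphi$, so it visits only winning pairs. Its outputs in the first $T$ rounds are integers.

Conversely, a strategy that avoids *lose* for $|V|T$ moves ends in a winning pair. Continue from there with a real-valued winning strategy, and transport the result back to $\mathbb R$.

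The behaviours (A)–(D) are unaffected by these linear changes of argument and value. So Theorem 13 applies. ∎

All four behaviours occur. Let $x,x'$ be inputs and $y,z,y',z'$ be outputs. Write
$$\mathrm{avoid}(x,y,z)\;=\;(y\le Xy<Xz\le z)\wedge\neg(Xy\le Xx\le Xz).$$
This asks `system` to shrink the interval $[y,z]$ so that it misses the next input.

| Formula | $N_\varphi(T)$ |
|---|---|
| $G(y\ne x)$ | $2$ |
| $G(y<Xy)$ | $T$ |
| $G\,\mathrm{avoid}(x,y,z)$ | $2^T$ |
| $G\bigl((\mathrm{avoid}(x,y,z)\wedge y'=Xy'\wedge z'=Xz')\vee\mathrm{avoid}(x',y',z')\bigr)$ | $2^{\Theta(\sqrt T)}$ |
| $G(y=x)$ | $\infty$ |

In the third example, if $[y,z]$ contains $m$ elements of $S$, then `system` can keep $\lfloor m/2\rfloor$ of them, and a median input prevents her from keeping more. In the fourth, each halving of $[y',z']$ lets her reset $[y,z]$, so she lasts $\Theta(\log^2|S|)$ rounds. The exponent of $T$ in (C) therefore cannot be fixed at $1$.

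## 7 Discussion and Future Work

For order constraints, undecidability requires integer look-ahead variables on both sides. Theorem 9 also gives two decidable tests for that undecidable case. If `system` wins when the look-ahead variables of `environment` are made real, she wins over $\mathbb Z$. If she loses when her own are made real, she loses over $\mathbb Z$. It would be useful to find syntactic classes on which one of the tests always succeeds.

Theorem 14 leaves two questions open. The first is whether the optimal exponents in (B) and (C) are computable, as the exponent is in the one-player setting of [5]. The second concerns liveness. Our measure lets a strategy postpone an eventuality beyond the horizon. For a single strategy that plays forever, Section 5 decides whether finitely many output values suffice, but we have not classified the growth rates that arise when they do not.
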